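\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[cm]{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{example}[theorem]{Example}
\allowdisplaybreaks
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Reg}{Reg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Note on Polynomial-Time Regret of Contextual \\ Combinatorial Bandits over Arbitrary Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study contextual combinatorial bandits that observe only their total reward, with decisions ranging over any polytope given by a linear program. For dimension $d$ and $n$ rounds, we lower the regret attainable in polynomial time from $\tO(d^{3/2}\sqrt n)$ to $\tO(d^{9/8}\sqrt n)$. The exponent $9/8$ is optimal under the bipartite planted clique conjecture. The main step is an $O((d\log m)^{1/4})$-approximation of the Euclidean radius of any projection of a polytope with $m$ inequalities, a factor that algorithms using only an optimisation oracle cannot reach.
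\end{abstract}

\section{Introduction}\label{sec:intro}
While repairing the analysis of C$^2$UCB \citep{qin}, \citet[Lemma 2]{oetomo} prove that moment matrices $V_t=V_{t-1}+\Sigma_t$, with $V_0$ positive definite and each $\Sigma_t$ a sum of outer products, satisfy
\begin{equation}\label{eq:volume}
\det(V_n)\;\geq\;\det(V_0)\prod_{t=1}^n\left(1+\tr(V_{t-1}^{-1}\Sigma_t)\right).
\end{equation}
Equality holds when every $\Sigma_t$ has rank at most one. The analysis thus credits each round with only the volume of a rank-one update, and a learner that sees just the \emph{total} reward of its arms can indeed match the leading term of the regret bound. What it loses is efficiency. The bonus of C$^2$UCB is a sum over arms, whereas the bonus for a total reward is a norm, which is NP-hard to maximise. We ask how much regret it costs to remain efficient.

Call $K\subseteq\R^d$ a \emph{polytope of size $m$} if it is given as $\{Xu:u\in P\}$, where $P$ is a non-empty bounded set defined by at most $m\geq2$ linear inequalities in any number of variables. In round $t\in[n]$ the learner is shown such a polytope $K_t$ inside the unit ball, chooses $a_t\in K_t$, and observes $y_t=\ip{\theta}{a_t}+\eta_t$. Here $\|\theta\|\leq1$, the noise $\eta_t$ is conditionally $1$-sub-Gaussian, and $K_t$ may depend on $\theta$ and the past. The regret is $\Reg(n)=\sum_t\max_{a\in K_t}\ip{\theta}{a-a_t}$.

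In a combinatorial bandit the columns of $X$ are the arms' contexts and the vertices of $P$ are the super arms. Sets of $k$ arms, rankings, bipartite matchings, flows and spanning trees all have polynomial size. To play $a_t$ one draws a random vertex with that mean, which changes only the sub-Gaussian constant.

Without limits on computation, the minimax regret is $\widetilde\Theta(d\sqrt n)$ \citep{dani,abbasi}. The best polynomial-time bound that we know of in the literature is $\tO(d^{3/2}\sqrt n)$ \citep{dani,agrawal}. \citet{agrawal} ask whether this gap can be closed. For polytopes, a positive answer would read as follows.

\begin{claim}\label{claim:hope}
Some polynomial-time learner has $\E\Reg(n)=\tO(d\sqrt n)$ on all polytopes of size $m$.
\end{claim}

Section~\ref{sec:counter} gives a conditional counterexample to Claim~\ref{claim:hope}, and the rest of the note attains the rate that this counterexample leaves possible.

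\begin{theorem}\label{thm:main}
(a) Some polynomial-time learner has $\E\Reg(n)=\tO(d^{9/8}\sqrt n)$ on all polytopes of size $m$.

(b) Assume the bipartite planted clique conjecture. Fix $\epsilon>0$ and an integer $c\geq3$, and let $n=d^c$. For every polynomial-time learner and all large $d$, there is an instance with $\E\Reg(n)\geq d^{9/8-\epsilon}\sqrt n$ in which the super arms are all sets of $d$ arms out of $d^3$.
\end{theorem}

Part (a) is unconditional. In Section~\ref{sec:implications} we derive it from a property of all linear programs, proved in Section~\ref{sec:proof}.

\begin{lemma}\label{lemma:main}
Given a polytope $K\subseteq\R^d$ of size $m$, a randomised polynomial-time algorithm finds $\hat x\in K$ and $z_0,\dots,z_m\in\R^d$ such that
\[
K\subseteq\conv\{z_0,\dots,z_m\},\qquad \max_i\|z_i\|\leq C\sqrt{d\log m}\,\|\hat x\|,\qquad \max_{x\in K}\|x\|\leq C(d\log m)^{1/4}\|\hat x\|.
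\]
With probability at least $1-1/n$, one draw of its coins succeeds for all such $K$ at once.
\end{lemma}

With only oracle access to $K$, the best factor for the radius is $\Theta(\sqrt{d/\log d})$ \citep{brieden}. We know of no earlier improvement of the exponent $1/2$ for general explicit polytopes. For a fixed action set, Claim~\ref{claim:hope} is known to hold \citep{ito}. The closest work on changing action sets is that of \citet{jin}, who finds the minimax regret for finite, adaptively chosen menus using exponential-time algorithms. We credit the techniques we borrow where they appear.

\paragraph{Notation.} We write $\|x\|_A=\sqrt{x^TAx}$ and $C$ for absolute constants, and $\tO$ hides powers of $\log(dmn)$. Polynomial time means polynomial in $d$, $n$ and the bit length of the data. A quantity is \emph{negligible} if it is $d^{-\omega(1)}$.

\paragraph{Bipartite Planted Clique Conjecture.} We use the following case of \citet[Conjecture 2.3]{bb}. Fix $\delta\in(0,1/2)$ and let $q=\lceil d^{1/2-\delta}\rceil$. The \emph{null} input is a uniformly random binary $(d^3+2)\times d$ matrix. The \emph{planted} input is the same, with a uniformly random $(d+2)\times q$ submatrix set to ones. For every randomised polynomial-time test, the difference between its acceptance probabilities on the two inputs tends to zero.

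\section{A Counterexample}\label{sec:counter}
We prove Theorem~\ref{thm:main}(b). As in the lower bound of \citet{jin}, time is divided into epochs, each hiding a direction that is weakly correlated with the unknown part of $\theta$. A reduction must produce rewards without knowing this direction. To make that possible, we shrink the contexts along directions already measured, so that one noisy copy of $\theta$ generates all the rewards of an epoch.

Fix $0<\delta<\min\{1/20,\epsilon/5\}$ and put
\[
k=d,\quad \lambda=d^{-1/4-\delta},\quad J=\lceil 2/\lambda\rceil,\quad \tau=1/J,\quad \rho=\log^2d,\quad \kappa^2=\frac{d^{1-5\delta}}{n\rho^2}.
\]

\begin{example}\label{ex}
Draw $g\sim\cN(0,I)$ and let $\theta=2\kappa\sqrt d\,g$. There are $J$ epochs of $\lfloor n/J\rfloor$ rounds, and leftover rounds have zero contexts. Each epoch draws independent $o,o'\sim\cN(\sqrt\tau g,I)$. Given the pairs drawn before epoch $j$, we have $g\sim\cN(\mu,\sigma^2I)$, where $\mu$ is a function of those pairs and $\sigma^{-2}=1+2\tau(j-1)$. Put
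\[
u=\frac{o-\sqrt\tau\mu}{\sqrt{1+\tau\sigma^2}},\qquad w=\frac{o'-\sqrt\tau\mu}{\sqrt{1+\tau\sigma^2}}.
\]
Draw $d^3$ independent vectors $z_i\sim\cN(0,I)$, and add $\lambda w$ to those in a uniformly random $k$-set $S^\star$. Any $z_i$ longer than $1.5\sqrt d$ is replaced by zero, an event of negligible probability.

The epoch starts from $D=I$ and $s=\sqrt\tau o$. In each round arm $i$ has context $Dz_i/(2k\sqrt d)$. When the learner plays $S$, let $\bar z=k^{-1}\sum_{i\in S}z_i$ and $b=\kappa D\bar z$. With a fresh $\xi\sim\cN(0,1)$, return
\[
y=\frac{\kappa}{\tau}\ip{\bar z}{s}+\sqrt{1-\kappa^2\|\bar z\|_D^2/\tau}\;\xi,
\qquad\text{then update}\qquad s\leftarrow s-by,\quad D\leftarrow D-bb^T/\tau.
\]
\end{example}

\paragraph{The example is a valid instance.} Since $\kappa^2\|\bar z\|^2/\tau\leq4d\kappa^2/\tau=o(1)$, we always have $0\preceq D\preceq I$. Condition on $g$, the earlier epochs, $o'$, the $z_i$, and the actions and rewards so far. We claim that $s\sim\cN(\tau Dg,\tau D)$.

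This holds at the start of an epoch. If it holds before a round, then $y\sim\cN(\ip bg,1)$ and $\operatorname{Cov}(s,y)=b$. Hence $s-by$ is independent of $y$, with mean $(\tau D-bb^T)g$ and covariance $\tau D-bb^T$, which proves the claim.

As $\ip bg=\ip\theta{a_t}$, each reward has fresh standard Gaussian noise. The contexts do not use $o$ until its epoch has ended. At that point an ordinary adversary can draw the final $s$ from $\cN(\tau Dg,\tau D)$ and set $\sqrt\tau o=s+\sum by$, which gives the same law.\footnote{Numbers shown to the learner are rounded at random to $d$ binary places. Making rewards linear in the rounded contexts changes the law of the game negligibly, as does running the simulation below with polynomially many bits.}

\paragraph{An efficient learner rarely raises an alarm.} Given everything up to the end of epoch $j$ except $g$, the mean of $g$ is
\[
\mu'=v+\gamma w,\qquad\text{where}\quad v=\mu+\gamma u,\quad \gamma=\frac{\sqrt{\tau(1+\tau\sigma^2)}}{1+2\tau j}\in\left[\sqrt\tau/3,\,2\sqrt\tau\right].
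\]
Let $z_*=\lambda w+\xi_*$, with $\xi_*\sim\cN(0,I)$, be an extra vector that the learner never sees, and write $E=I-D$. The epoch \emph{raises an alarm} if, in some round, one of the following fails:
\begin{equation}\label{eq:alarm}
\|\bar z\|\leq\rho,\qquad |\ip{z_*}{Dv}|\leq\rho\|v\|,\qquad |z_*^TEz_*-\tr E|\leq\rho\|E\|_F.
\end{equation}
We show that a uniformly random epoch raises an alarm with probability $o(1)$, by building a test for the conjecture.

The test first makes its input Gaussian, following \citet{mawu} and \citet{bbh}. Let $\alpha=1/\log d$, let $\varphi$ be the standard normal density, and let $f(x)=\min\{2,e^{\alpha x-\alpha^2/2}\}$. Replace each one by a draw from the density proportional to $\varphi f$, and each zero by a draw from that proportional to $\varphi(2-f)$. Since $1-\int\varphi f$ is negligible, ones become $\cN(\alpha,1)$ and fair bits become $\cN(0,1)$, up to negligible total variation.

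Next draw a Haar orthogonal matrix $O$ and the norm $\chi$ of a $\cN(0,I)$ vector. Except with negligible probability, $\beta=\lambda\chi/(\alpha\sqrt q)=O(d^{-\delta/2}\log d)\leq1$. Map each row $z$ to $\beta Oz$ plus independent $\cN(0,(1-\beta^2)I)$ noise. A null input now has independent $\cN(0,I)$ rows. A planted input has, in addition, $k+2$ random rows shifted by $\lambda w$, where $w\sim\cN(0,I)$.

The test picks $j\in[J]$ uniformly and simulates the earlier epochs with its own coins. In Example~\ref{ex}, $u$ and $w$ are standard Gaussian, are jointly independent of the earlier epochs, and have coordinatewise correlation $\tau\sigma^2/(1+\tau\sigma^2)\leq\lambda/2$. A shifted row has the larger correlation $\lambda/\sqrt{1+\lambda^2}$ with $w$. Scaling that row and adding Gaussian noise therefore produces $u$ with the correct joint law, and hence $o$ and $v$.

For every ordered pair of rows, the test forms $u$ from the first, takes the second as $z_*$, and uses the others as the $z_i$. It runs epoch $j$, which needs neither $g$ nor $w$, and accepts if some pair raises an alarm.

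On a null input it accepts with negligible probability. Indeed, a union bound over $k$-sets gives $\|\bar z\|=O(\sqrt{\log d})$. Since $z_*$ is independent of $(D,v)$, the other two conditions follow from the Gaussian and Hanson--Wright tail bounds. On a planted input, a random pair of shifted rows reproduces the true epoch. The conjecture thus forces the probability of an alarm to be $o(1)$.

\paragraph{Without an alarm, regret is large.} Except with negligible probability, the following hold throughout an epoch:
\begin{itemize}
\item $\|w\|^2=(1+o(1))d$ and $\|\mu'\|,\|v\|\leq3\sqrt d$;
\item the mean $\bar z^\star$ of the $z_i$ over $S^\star$ is within distance $2$ of $\lambda w$;
\item $\xi_*$ satisfies the last two conditions of \eqref{eq:alarm} in place of $z_*$, and $|\ip{\xi_*}{Ew}|\leq\rho\|w\|$.
\end{itemize}
Suppose also that there is no alarm. Then $\|E\|_F^2\leq\tr E=\sum\|b\|^2/\tau\leq n\kappa^2\rho^2=d^{1-5\delta}$. Substituting $\lambda w=z_*-\xi_*$ gives
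\[
\lambda|\ip{w}{Dv}|\leq2\rho\|v\|,\qquad w^TEw\leq\frac{2\rho\|E\|_F}{\lambda^2}+\frac{2\rho\|w\|}{\lambda}=o(d).
\]
The conditional expected regret of each round of the epoch is therefore at least
\[
\kappa\ip{\mu'}{D(\bar z^\star-\bar z)}\geq\kappa\left(\lambda\gamma\,w^TDw-2\rho\|v\|-(2+\rho)\|\mu'\|\right)=\Omega\left(\kappa d^{5/8-3\delta/2}\right).
\]
Regret is non-negative in the other epochs, so $\E\Reg(n)=\Omega(d^{9/8-4\delta}\sqrt n/\rho)$. Finally, $\|\theta\|\leq1$ unless $\|g\|>2\sqrt d$, and that event contributes $o(1)$ because $\Reg(n)\leq2n\|\theta\|$. Some fixed $\theta$ in the unit ball therefore gives Theorem~\ref{thm:main}(b). \qed

\section{Proof of Lemma~\ref{lemma:main}}\label{sec:proof}
We optimise over $K$ in random directions and keep the \emph{dual} solutions. Averaging the directions, weighted by the multiplier of one constraint, will give one vector $z_i$. Viewing multipliers as a non-negative factorisation is due to \citet{yannakakis}. Using their boundedness to control correlations is familiar from lower bounds for linear programs \citep{clrs}.

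\paragraph{The directions.} Draw $L$ independent uniform vectors $g\in\{\pm1\}^d$ and let $\Eh$ denote their average. Put $\Gamma=\Eh gg^T$ and $\beta=\sqrt{2\log(2m)}\geq1$. For a unit vector $v$, Hoeffding's inequality gives $\E(\ip gv-\beta)_+\leq1/(2m)$. By symmetrisation and contraction,
\[
\E\sup_{\|v\|\leq1}(\Eh-\E)(\ip gv-\beta)_+\leq2\sqrt{d/L}.
\]
Also $\E\|\Gamma-I\|_F^2\leq d^2/L$. So for $L$ polynomial in $d,m,n$, Markov's inequality shows that with probability at least $1-1/n$ we have $\|\Gamma-I\|\leq1/2$ and $\Eh(\ip gv-\beta)_+\leq1/m$ for all unit $v$. This is the only event we need. On it, every function $f$ from the sample to $[0,B]$ obeys a form of the level-one inequality of \citet{talagrand}:
\begin{equation}\label{eq:levelone}
\|\Eh f(g)g\|=\sup_{\|v\|=1}\Eh f(g)\ip gv\leq\beta\,\Eh f+B/m.
\end{equation}

\paragraph{The enclosing vectors.} Let $s_i(u)\geq0$ be the slack of the $i$th inequality of $P$. By solving $m$ linear programs, rescale the inequalities so that $\max_Ps_i\in\{0,1\}$. Slacks that vanish on $P$ are omitted from the sums below, and for them we set $z_i=z_0$.

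Maximise and minimise $\ip g\cdot$ over $K$ for each sampled $g$, and let $h(g)$ be the maximum. Let $r$ be the largest norm of the optimisers found. Then
\[
w:=\max_g\max_{x\in K}|\ip gx|\leq\sqrt d\,r.
\]
If $w=0$ then $K=\{0\}$, so assume $w>0$. Linear programming duality provides multipliers $f_i(g)\geq0$ with
\begin{equation}\label{eq:dual}
h(g)-\ip g{Xu}=\sum_if_i(g)\,s_i(u)\qquad\text{for all }u\in P.
\end{equation}
The left side is at most $2w$. Choosing $u$ with $s_i(u)=1$ shows that $f_i(g)\leq2w$. Put $p_i=\Eh f_i+2w/m$. From \eqref{eq:levelone}, and from averaging \eqref{eq:dual}, we obtain
\[
\|\Eh f_i(g)g\|\leq\beta p_i,\qquad \sum_ip_is_i(u)\leq4w.
\]
Define
\[
z_0=\Gamma^{-1}\Eh h(g)g,\qquad z_i=z_0-\frac{4w}{p_i}\,\Gamma^{-1}\Eh f_i(g)g.
\]
Multiplying \eqref{eq:dual} by $\Gamma^{-1}g$ and averaging yields
\[
Xu=z_0+\sum_i\frac{p_is_i(u)}{4w}\,(z_i-z_0),
\]
which is a convex combination of $z_0,\dots,z_m$. Moreover $\|z_0\|\leq2\|\Gamma\|^{1/2}w\leq4w$, so $\|z_i\|\leq12\beta\sqrt d\,r$ for all $i$.

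\paragraph{The radius.} We now use each $z_i$ as a test direction, much as \citet{sww} use data vectors to find sparse elements of a subspace. Let $x_i$ maximise $\ip{z_i}\cdot$ over $K$, and let $\hat x$ be the longest of all the optimisers found so far. Then $r\leq\|\hat x\|$, which gives the bound on $\|z_i\|$. Since any $x\in K$ is a convex combination of the $z_i$,
\[
\|x\|^2\leq\max_i\ip{z_i}x\leq\max_i\ip{z_i}{x_i}\leq12\beta\sqrt d\,\|\hat x\|^2.
\]
Taking square roots completes the proof. \qed

\section{Implication of Lemma~\ref{lemma:main}}\label{sec:implications}
We prove Theorem~\ref{thm:main}(a). Assume that $n$ is a power of two, padding with trivial rounds if needed. Draw the coins of Lemma~\ref{lemma:main} once, for size $m+1$, and condition on their success. Failure adds at most $2$ to the expected regret.

\begin{lemma}\label{lemma:design}
Given a polytope $K$ of size $m+1$ and $V\succ0$, one can compute in polynomial time a finitely supported distribution on $K$ whose second moment $S$ has two properties:
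\begin{enumerate}
\item[(i)] $\ip xv^2\leq\tO(d^{3/2})\|v\|_S^2$ for all $x\in K$ and $v\in\R^d$;
\item[(ii)] $K$ lies in the convex hull of $m+2$ vectors $z$ with $\|z\|_{V^{-1}}^2\leq\tO(d)\tr(V^{-1}S)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lemma:main} to $V^{-1/2}K$, and put mass $1/2$ on the point $V^{1/2}\hat x\in K$. This gives (ii).

For (i), work in the span of $K$, of dimension $r\geq1$ (the case $K=\{0\}$ is trivial). Start a list with $r$ points of $K$ that express every point of $K$ with coefficients in $[-2,2]$. These can be found in polynomial time \citep{ak}. Let $U$ be the sum of the outer products of the list, so that initially $\|x\|_{U^{-1}}^2\leq4r$ on $K$.

Apply Lemma~\ref{lemma:main} to $U^{-1/2}K$. If $\|\hat x\|>1$, append $U^{1/2}\hat x$ to the list and repeat. After $j$ additions, $\det U$ has grown by a factor of at least $2^j$, and of at most $(1+4j)^r$ by the AM--GM inequality. The list therefore stops at length $\tO(d)$, and then $\|x\|_{U^{-1}}^2\leq\tO(\sqrt d)$ on $K$. Spread the remaining mass evenly over the list. Now $\ip xv^2\leq\|x\|_{U^{-1}}^2\|v\|_U^2$ gives (i).
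\end{proof}

\paragraph{Choosing the action.} We use inverse gap weighting \citep{abelong,squarecb,zhu}. Let $\varepsilon=d^{9/8}/\sqrt n$. We may assume $\varepsilon\leq1$, as otherwise the theorem is trivial. Put $J=\lceil\log_2(2/\varepsilon)\rceil$ and $V_0=dI$.

Round $t$ starts with an estimate $\theta_{t-1}$ in the unit ball, defined below. Let $\hat a$ maximise $\ip{\theta_{t-1}}\cdot$ over $K_t$, and let $\Delta(a)=\ip{\theta_{t-1}}{\hat a-a}\in[0,2]$. For $0\leq j\leq J$ define polytopes of size $m+1$, and a seminorm,
\[
K_{t,j}=\{a-\hat a:a\in K_t,\ \Delta(a)\leq2^j\varepsilon\},\qquad H_t(v)=\max_j\max_{x\in K_{t,j}}2^{-j/2}|\ip xv|.
\]
Pick $j$ uniformly. With probability $2^{-j-1}$ play $a_t=\hat a+x$, with $x$ drawn from the distribution of Lemma~\ref{lemma:design} for $(K_{t,j},V_{t-1})$. Otherwise play $\hat a$. Writing $\E_t$ for expectation given everything before these draws, set
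\[
\Sigma_t=\E_ta_ta_t^T,\qquad V_t=V_{t-1}+\Sigma_t,\qquad \iota_t=\tr(V_{t-1}^{-1}\Sigma_t).
\]
Since $\iota_t\leq1$, inequality \eqref{eq:volume} gives
\begin{equation}\label{eq:potential}
\sum_{t=1}^n\iota_t\leq2\log\frac{\det V_n}{\det V_0}=\tO(d).
\end{equation}

We play $\hat a$ with probability at least $1/2$, so $\E_t(a_t-\hat a)(a_t-\hat a)^T\preceq2\Sigma_t$. The second moment $S_j$ of the $j$th distribution thus satisfies $2^{-j}S_j\preceq4(J+1)\Sigma_t$. By Lemma~\ref{lemma:design} there is a set $Z_t$ of at most $(J+1)(m+2)$ vectors, fixed before $a_t$ is drawn, such that for all $v$,
\begin{equation}\label{eq:H}
H_t(v)^2\leq\tO(d^{3/2})\|v\|_{\Sigma_t}^2,\qquad H_t(v)\leq\max_{z\in Z_t}|\ip zv|,\qquad \max_{z\in Z_t}\|z\|_{V_{t-1}^{-1}}^2\leq\tO(d)\,\iota_t.
\end{equation}

Write $H=H_t(\theta-\theta_{t-1})$. Let $a^\star$ be optimal in round $t$, and let $j$ be least with $\Delta(a^\star)\leq2^j\varepsilon$. Then $\Delta(a^\star)\geq(2^j-1)\varepsilon/2$, so
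\[
\ip\theta{a^\star-\hat a}\leq2^{j/2}H-\Delta(a^\star)\leq\frac\varepsilon2+\frac{H^2}{2\varepsilon}.
\]
Also $\E_t\ip\theta{\hat a-a_t}\leq\max_j2^{-j-1}(2^j\varepsilon+2^{j/2}H)\leq(\varepsilon+H)/2$. Adding these bounds, and charging $2$ for the first round,
\begin{equation}\label{eq:regret}
\E\Reg(n)\leq2+2n\varepsilon+\frac1\varepsilon\,\E\sum_{s=2}^nH_s(\theta-\theta_{s-1})^2.
\end{equation}
It remains to choose estimates for which the last expectation is $\tO(d^{9/4})$. Least squares with the first inequality of \eqref{eq:H} would give only $\tO(d^{5/2})$.

\paragraph{Replaying the data backwards.} The adversary may align $K_s$ with past noise, but not with future noise. We exploit this by running gradient descent through the data in reverse order, a form of the decorrelation of \citet{deshpande}. Put
\[
Q_t=d^{1/4}V_t^{-1}\preceq I,\qquad \zeta_t=y_ta_t-\Sigma_t\theta,\qquad R_t(\phi)=\phi+Q_t(y_ta_t-\Sigma_t\phi).
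\]
Then $\E_t\zeta_t=0$ and $\E_t\zeta_t\zeta_t^T\preceq C\Sigma_t$. Let $R_{s:T}=R_s\circ\dots\circ R_T$ and $M_{s:T}=(I-Q_s\Sigma_s)\cdots(I-Q_T\Sigma_T)$, both being the identity when $s=T+1$. By induction,
\begin{equation}\label{eq:replay}
R_{s:T}(\phi)-\theta=M_{s:T}(\phi-\theta)+\sum_{t=s}^TM_{s:t-1}Q_t\zeta_t.
\end{equation}
The radius bound of Lemma~\ref{lemma:main} controls the first term, and its enclosing vectors control the second.

\begin{lemma}\label{lemma:replay}
For all $T\in[n]$ and $v\in\R^d$, and all deterministic $1\leq s\leq t_1\leq t_2\leq n$,
\begin{align}
\sum_{s'\leq\min\{T+1,n\}}H_{s'}(M_{s':T}v)^2&\leq\tO(d^{5/4})\|v\|_{V_T}^2,\label{eq:bias}\\
\E H_s\Big(\sum_{t=t_1}^{t_2}M_{s:t-1}Q_t\zeta_t\Big)^2&\leq\tO(d^{5/4})\,\E\iota_s.\label{eq:noise}
\end{align}
\end{lemma}
\begin{proof}
The eigenvalues $b$ of $Q_t^{1/2}\Sigma_tQ_t^{1/2}$ lie in $[0,1]$. Let $x_t=M_{t:T}v$. As $(1-b)^2(1+b)\leq1$,
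\[
\|x_t\|_{Q_t^{-1}}^2+\|x_t\|_{\Sigma_t}^2\leq\|x_{t+1}\|_{Q_t^{-1}}^2\qquad(t\leq T).
\]
Since $Q_t^{-1}$ increases with $t$, these inequalities sum to $\sum_{t\leq T}\|x_t\|_{\Sigma_t}^2\leq\|v\|_{Q_T^{-1}}^2=d^{-1/4}\|v\|_{V_T}^2$. The term $t=T+1$ obeys the same bound, because $\Sigma_{T+1}\preceq I\preceq Q_T^{-1}$. Now \eqref{eq:H} gives \eqref{eq:bias}.

Next fix a non-zero $z\in Z_s$ and put $\sigma=\|z\|_{Q_s}$, so that $\sigma^2\leq\tO(d^{5/4})\iota_s$ by \eqref{eq:H}. Let $z_t=M_{s:t}^Tz$ and $\omega_t=Q_tz_{t-1}$. As $(1-b)^2+b\leq1$,
\[
\|z_t\|_{Q_t}^2+\|\omega_t\|_{\Sigma_t}^2\leq\|z_{t-1}\|_{Q_t}^2\qquad(t\geq s).
\]
Since $Q_t$ decreases, $\sum_{t\geq s}\|\omega_t\|_{\Sigma_t}^2\leq\sigma^2$ and $\|\omega_t\|\leq\sigma$.

The inner product of $z$ with the sum in \eqref{eq:noise} is $Y=\sum_{t=t_1}^{t_2}\ip{\omega_t}{\zeta_t}$, and $\omega_t$ is fixed before $a_t$ is drawn. Apply $e^x\leq1+x+x^2e^{|x|}$ to $x=\pm y_t\ip{\omega_t}{a_t}/\sigma$. Using $|x|\leq|y_t|$ and $\E_t[y_t^2e^{|y_t|}\mid a_t]\leq C$, we get
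\[
\E_t\exp(\pm\ip{\omega_t}{\zeta_t}/\sigma)\leq\exp(C\|\omega_t\|_{\Sigma_t}^2/\sigma^2).
\]
The resulting supermartingales show that $\E_se^{|Y|/\sigma}\leq2e^C$. A union bound over $Z_s$ then gives $\E_s\max_{z}Y^2\leq C\log^2(2|Z_s|)\max_z\sigma^2$, and \eqref{eq:noise} follows from \eqref{eq:H}.
\end{proof}

\paragraph{Choosing the estimate.} By \eqref{eq:replay}, replay moves $\theta$ only by noise. We penalise estimates that it moves further, on every dyadic time scale.

For $1\leq T<n$, let $T^+=T+2^\nu$, where $2^\nu$ is the largest power of two dividing $T$. For $2\leq s\leq n$, the chain $s-1,(s-1)^+,(s-1)^{++},\dots$ reaches $n$ within $\log_2n$ steps. Let $I_T$ be the set of $s$ whose chain contains $T$. Then $I_T\subseteq[T+1]$, and each $s$ lies in at most $\log_2n$ of these sets. Define a seminorm $N_T$ and a convex penalty $\ell_T$, both known after round $T^+$, by
\[
N_T(v)^2=\sum_{s\in I_T}H_s(M_{s:T}v)^2,\qquad \ell_T(\phi)=d^{-5/4}N_T\big(R_{T+1:T^+}(\phi)-\phi\big)^2.
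\]
The estimate $\theta_t$ is the minimiser over the unit ball of
\[
G_t(\phi)=d\|\phi\|^2+\sum_{r\leq t}\left(\|\phi\|_{\Sigma_r}^2-2y_r\ip{a_r}\phi\right)+\sum_{T:\,T^+\leq t}\ell_T(\phi).
\]

\begin{lemma}\label{lemma:estimate}
$\displaystyle\E\Big[\|\theta-\theta_n\|_{V_n}^2+\sum_{T=1}^{n-1}\left(\ell_T(\theta_{T^+})+\|\theta_{T^+}-\theta_T\|_{V_T}^2\right)\Big]=\tO(d)$.
\end{lemma}
\begin{proof}
By \eqref{eq:replay}, $M_{s:T}(R_{T+1:T^+}(\theta)-\theta)=\sum_{t=T+1}^{T^+}M_{s:t-1}Q_t\zeta_t$. So \eqref{eq:noise} and \eqref{eq:potential} give $\E\sum_T\ell_T(\theta)=\tO(d)$.

Let $D_t=G_t(\theta)-G_t(\theta_t)$. Strong convexity gives $G_t(\phi)\geq G_t(\theta_t)+\|\phi-\theta_t\|_{V_t}^2$ on the unit ball. In particular $D_t\geq\|\theta-\theta_t\|_{V_t}^2$, while $D_0\leq d$.

Fix deterministic times $0\leq p<q\leq n$. Let $\ell$ be the sum of the $\ell_T$ with $p<T^+\leq q$, and for $p\leq t\leq q$ let
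\[
F_t(x)=\tfrac12\|x-(\theta-\theta_p)\|_{V_p}^2+\sum_{p<r\leq t}\left(\tfrac12\|x\|_{\Sigma_r}^2+2\ip{\zeta_r}x\right).
\]
With $e=\theta-\theta_q$,
\begin{align*}
D_q&=G_p(\theta)-G_p(\theta_q)-\sum_{p<r\leq q}\left(\|e\|_{\Sigma_r}^2+2\ip{\zeta_r}e\right)+\ell(\theta)-\ell(\theta_q)\\
&\leq D_p-\tfrac12\|\theta_q-\theta_p\|_{V_p}^2-F_q(e)+\ell(\theta)-\ell(\theta_q).
\end{align*}
Let $\tilde x_t$ minimise $F_{t-1}+\frac12\|\cdot\|_{\Sigma_t}^2$ over $\R^d$. This function has Hessian $V_t$, so
\[
\min F_t\geq\min F_{t-1}+2\ip{\zeta_t}{\tilde x_t}-2\|\zeta_t\|_{V_t^{-1}}^2.
\]
The point $\tilde x_t$ is fixed before $a_t$ is drawn, and $\min F_p=0$. Hence $\E F_q(e)\geq-C\,\E\sum_{p<t\leq q}\iota_t$, and
\[
\E\left[D_q+\tfrac12\|\theta_q-\theta_p\|_{V_p}^2+\ell(\theta_q)\right]\leq\E\Big[D_p+\ell(\theta)+C\sum_{p<t\leq q}\iota_t\Big].
\]
Sum this over consecutive multiples $p,q$ of $2^\nu$. The intermediate $D$'s cancel, and what remains on the right is $\tO(d)$. Taking $\nu=0$ bounds $\E D_n$ and $\E\sum_T\ell_T(\theta_{T^+})$. Every pair $(T,T^+)$ occurs as $(p,q)$ for some $\nu<\log_2n$, which bounds the remaining terms.
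\end{proof}

\paragraph{The regret bound.} Follow the points $R_{s:T}(\theta_T)$ as $T$ runs along the chain of $s$. The first point is $\theta_{s-1}$. The step from $T$ to $T^+$ is $M_{s:T}v_T$, where $v_T=R_{T+1:T^+}(\theta_{T^+})-\theta_T$ does not depend on $s$. Applying \eqref{eq:replay} to the last point,
\[
\theta-\theta_{s-1}=\sum_{T:\,s\in I_T}M_{s:T}v_T+M_{s:n}(\theta-\theta_n)-\sum_{t=s}^nM_{s:t-1}Q_t\zeta_t.
\]
Counting the noise sum as one term, there are at most $\log_2n+2$ terms. The triangle and Cauchy--Schwarz inequalities, with Lemma~\ref{lemma:replay}, give
\[
\E\sum_{s=2}^nH_s(\theta-\theta_{s-1})^2\leq\tO(1)\,\E\sum_TN_T(v_T)^2+\tO(d^{5/4})\,\E\Big[\|\theta-\theta_n\|_{V_n}^2+\sum_s\iota_s\Big].
\]
Splitting $v_T$ at $\theta_{T^+}$ and using \eqref{eq:bias},
\[
N_T(v_T)^2\leq2d^{5/4}\ell_T(\theta_{T^+})+\tO(d^{5/4})\|\theta_{T^+}-\theta_T\|_{V_T}^2.
\]
By Lemma~\ref{lemma:estimate} and \eqref{eq:potential}, the total is $\tO(d^{9/4})$. Substituting in \eqref{eq:regret} yields $\E\Reg(n)=\tO(d^{9/8}\sqrt n)$.

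\paragraph{Running time.} Values and subgradients of $H_s$ come from linear programs over the stored $K_{s,j}$. Thus $G_t$ is strongly convex with a polynomial-time first-order oracle, and the ellipsoid method finds $\theta_t$ to exponentially small error. Rounding $\theta_t$ and $y_t$ to a fixed polynomial number of bits adds only $O(1)$ to the bounds above. The matrix square roots in Lemma~\ref{lemma:design} need only preserve norms up to a constant factor. This completes the proof of Theorem~\ref{thm:main}(a). \qed

\section{Discussion}\label{sec:discussion}
The exponent $1/4$ in Lemma~\ref{lemma:main} is also sharp under the conjecture. Consider the convex hull of the means of $k$ rows of the Gaussian matrix in Section~\ref{sec:counter}. It has size $O(d^3)$. With high probability its radius is $O(\sqrt{\log d})$ on null inputs and $\Omega(d^{1/4-\delta})$ on planted ones. Applied to $K-K$, the lemma approximates the diameter of a polytope within the same factor as the radius.

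Example~\ref{ex} shows what C$^2$UCB gains from the updates of higher rank that \eqref{eq:volume} discounts. Suppose that each of the $k$ played arms revealed its own reward with independent $\cN(0,1/k)$ noise. After rescaling, the repaired analysis of C$^2$UCB gives regret $\tO(d\sqrt n)$ in polynomial time. Revealing only the sum leaves this regret attainable, but under the conjecture it costs every efficient learner a factor $d^{1/8-o(1)}$.

Theorem~\ref{thm:main}(a) also extends to the $\alpha$-regret used by \citet{qin} for NP-hard constraints. Suppose that $P$ is a linear relaxation, and that an efficient rounding scheme turns any $u\in P$ into a random super arm with mean $\alpha u$, as is possible for many packing problems \citep{laviswamy}. Running the learner on $\alpha K_t$ then earns $\alpha$ times the optimal reward, less $\tO(d^{9/8}\sqrt n)$.

Our lower bound uses contexts that adapt to past rewards, and says nothing about contexts fixed in advance. Our upper bound uses one scalar multiplier for each of polynomially many constraints. We leave open whether it extends to decision sets given by semidefinite programs.

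\begin{thebibliography}{99}
\small
\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi} Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem[Abe and Long(1999)]{abelong} N.~Abe and P.~Long. Associative reinforcement learning using linear probabilistic concepts. \emph{ICML}, 1999.
\bibitem[Agrawal and Goyal(2013)]{agrawal} S.~Agrawal and N.~Goyal. Thompson sampling for contextual bandits with linear payoffs. \emph{ICML}, 2013. Revised version, arXiv:1209.3352.
\bibitem[Awerbuch and Kleinberg(2008)]{ak} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. Syst. Sci.}, 74, 2008.
\bibitem[Brennan and Bresler(2020)]{bb} M.~Brennan and G.~Bresler. Reducibility and statistical-computational gaps from secret leakage. arXiv:2005.08099, 2020.
\bibitem[Brennan et~al.(2018)]{bbh} M.~Brennan, G.~Bresler and W.~Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. \emph{COLT}, 2018.
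\bibitem[Brieden et~al.(2001)]{brieden} A.~Brieden, P.~Gritzmann, R.~Kannan, V.~Klee, L.~Lov\'asz and M.~Simonovits. Deterministic and randomized polynomial-time approximation of radii. \emph{Mathematika}, 48, 2001.
\bibitem[Chan et~al.(2016)]{clrs} S.~O.~Chan, J.~Lee, P.~Raghavendra and D.~Steurer. Approximate constraint satisfaction requires large LP relaxations. \emph{J. ACM}, 63, 2016.
\bibitem[Dani et~al.(2008)]{dani} V.~Dani, T.~Hayes and S.~Kakade. Stochastic linear optimization under bandit feedback. \emph{COLT}, 2008.
\bibitem[Deshpande et~al.(2018)]{deshpande} Y.~Deshpande, L.~Mackey, V.~Syrgkanis and M.~Taddy. Accurate inference for adaptive linear models. \emph{ICML}, 2018.
\bibitem[Foster and Rakhlin(2020)]{squarecb} D.~Foster and A.~Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. \emph{ICML}, 2020.
\bibitem[Ito et~al.(2020)]{ito} S.~Ito, S.~Hirahara, T.~Soma and Y.~Yoshida. Tight first- and second-order regret bounds for adversarial linear bandits. \emph{NeurIPS}, 2020.
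\bibitem[Jin(2026)]{jin} T.~Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
\bibitem[Lavi and Swamy(2011)]{laviswamy} R.~Lavi and C.~Swamy. Truthful and near-optimal mechanism design via linear programming. \emph{J. ACM}, 58, 2011.
\bibitem[Ma and Wu(2015)]{mawu} Z.~Ma and Y.~Wu. Computational barriers in minimax submatrix detection. \emph{Ann. Statist.}, 43, 2015.
\bibitem[Oetomo et~al.(2019)]{oetomo} B.~Oetomo, M.~Perera, R.~Borovica-Gajic and B.~Rubinstein. A note on bounding regret of the C$^2$UCB contextual combinatorial bandit. arXiv preprint, 2019.
\bibitem[Qin et~al.(2014)]{qin} L.~Qin, S.~Chen and X.~Zhu. Contextual combinatorial bandit and its application on diversified online recommendation. \emph{SDM}, 2014.
\bibitem[Spielman et~al.(2012)]{sww} D.~Spielman, H.~Wang and J.~Wright. Exact recovery of sparsely-used dictionaries. \emph{COLT}, 2012.
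\bibitem[Talagrand(1996)]{talagrand} M.~Talagrand. How much are increasing sets positively correlated? \emph{Combinatorica}, 16, 1996.
\bibitem[Yannakakis(1991)]{yannakakis} M.~Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. Syst. Sci.}, 43, 1991.
\bibitem[Zhu et~al.(2022)]{zhu} Y.~Zhu, D.~Foster, J.~Langford and P.~Mineiro. Contextual bandits with large action spaces: Made practical. \emph{ICML}, 2022.
\end{thebibliography}

\end{document}
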